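\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\ip}{\mathrm{ip}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the limits of consistency of\\ multithreshold linear classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Multithreshold Entropy Linear Classifier chooses its projection by a quadratic information potential, which only bounds the classification error. We determine how much such an objective loses, and show that over a polynomial range of sample sizes no method loses less. Suppose that a direction in $\R^d$ is chosen from $n$ labeled points and unlabeled data, and is compared with the best linear classifier with $k$ thresholds. Let $n=k^{\alpha}$ and $d=k^{\delta+o(1)}$ with $\alpha,\delta<1$, so that no classifier can be learned. We prove that the minimax excess Bayes error of the direction converges to a step function of $(1-\delta)/(1-\alpha)$. Between the even integers $r$ and $r+2$ it equals the error of the best uniform approximation of $|\theta|$ on $[-1,1]$ by polynomials of degree $r$. Information potentials of order at most $r$, computed on ranks, attain this limit. On the step $r=2$ the cross information potential is optimal at every noise level, and its guarantee is the Cover--Hart bound. Without unlabeled data the limit is $1/2$.
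\end{abstract}

\section{Introduction}
Classifiers are seldom trained on the error by which they are judged. One optimizes a surrogate and then asks whether it is consistent. The Multithreshold Entropy Linear Classifier (MELC) of Czarnecki and Tabor~\cite{CT} takes its surrogate from information theoretic learning~\cite{Principe}. Its non-regularized form finds the direction $v$ which minimizes the cross information potential $\int (v^Tf_-)(v^Tf_+)$ of the projected class densities, and places thresholds on that line afterwards. Czarnecki~\cite{Cz} showed that this objective, evaluated on the true densities, bounds the error and selects an optimal direction for separable classes and for radial Gaussians. He expected consistency to fail in general. This agrees with the theorem of Nguyen, Wainwright and Jordan~\cite{NWJ} that total variation is essentially the only $f$-divergence which orders all quantizers as the Bayes error does.

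Two questions remain. How much does a quadratic objective lose, and could a better objective be optimized on the same data? Let the benchmark be the best linear classifier with $k$ thresholds in $\R^d$. With $n\gg k+d\ln k$ labels, empirical error minimization is consistent. With $n\le k$ labels it is of no use, because almost every direction separates a sample of distinct points~\cite[Observation 1]{Cz}. With $n=o(k)$ labels no learning algorithm beats a coin toss in the worst case. One may still hope to find a good \emph{direction}, which is the task that the objective of MELC performs.

In this paper we determine how well this can be done. Let $n=k^{\alpha+o(1)}$ and $d=k^{\delta+o(1)}\ge2$ with $\alpha,\delta<1$, and allow unlabeled data. Our main result, Theorem~\ref{th:main}, states that the minimax excess error of the selected direction, over all distributions, converges to
$$
\min_{\deg G\le r}\ \max_{|\theta|\le1}\big||\theta|-G(\theta)\big|
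\qquad\text{if } r<\frac{1-\delta}{1-\alpha}<r+2,\quad r\text{ even}.
$$
Table~\ref{tab:steps} lists the first values. We also find the limit at each noise level, and for every symmetric concave entropy in place of the error. In particular, let
$$
\sqrt{kd\ln k}\ \ll\ n\ \ll\ k^{3/4}d^{1/4}.
$$
If the best classifier has error $\rho$, then minimizing the cross information potential of the \emph{ranks} of the projected data gives a direction with error at most $2\rho(1-\rho)+o(1)$. This is the bound of Cover and Hart~\cite{CH}, and no method can guarantee less. At these sample sizes the inconsistency of the quadratic objective is exactly the unavoidable one.

\begin{table}[htb]
\centering
\begin{tabular}{lcc}
\toprule
labels $n=k^\alpha$ & order $r$ & minimax excess error\\
\midrule
$0<\alpha<1/2$ & $0$ & $1/2$\\
$1/2<\alpha<3/4$ & $2$ & $1/8$\\
$3/4<\alpha<5/6$ & $4$ & $0.0676\ldots$\\
$5/6<\alpha<7/8$ & $6$ & $0.0459\ldots$\\
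$\alpha\to1$ & $\sim 1/(1-\alpha)$ & $\sim\beta\,(1-\alpha)$\\
\bottomrule
\end{tabular}
\caption{The limit as $k\to\infty$ in any fixed dimension $d\ge2$. Here $\beta=0.2801\ldots$ is Bernstein's constant~\cite{Bern}. The numerical values are from~\cite{VC}.}
\label{tab:steps}
\end{table}

The closest earlier results concern the testing or estimation of one fixed feature or model. Under a known marginal, unions of $k$ intervals can be tested with $O(\sqrt k)$ labels~\cite{KR,BBBY}. Kong and Valiant~\cite{KV} estimate the error of the best linear model from fewer samples than learning requires. The exponent $1-1/r$, at which $r$-fold collisions appear, is known from the estimation of support size and of R\'enyi entropy~\cite{RRSS,AOST}. The duality between moment matching and polynomial approximation is a standard tool of functional estimation~\cite{LNS,CL,WY,JHW}, and Hern\'andez~\cite{Her} recently used it to describe what sparse data identify about the information in a categorical feature. We use both of these ideas. In metalearning, where the examples arrive already grouped into tasks, Aliakbarpour et al.~\cite{Meta} showed that a representation can be learned before the classifiers built on it.

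These results do not determine the difficulty of selecting a projection, since the best projection may be easy to find even when its error is hard to estimate. A sharp lower bound needs many competing projections of one distribution whose marginal gives nothing away. It must also control the continuum of all other directions, which rules out finitely supported examples. We meet the first requirement with a product construction and the second with a lemma on planar densities made of random stripes.

\section{Multithreshold risk and information potentials}
Throughout, $(X,Y)$ has an arbitrary distribution $P$ on $\R^d\times\{-1,+1\}$, directions are unit vectors, and $\mu(f)$ stands for $\int f\,d\mu$. We use the inequalities of Bernstein, Efron--Stein and McDiarmid in their standard forms~\cite{BLM}.

\begin{definition}[Risk of a projection]
An \emph{entropy} is a continuous, concave, even function $H:[-1,1]\to[0,1]$ with $H(\pm1)=0$. For a random variable $Z$ put $\Rk(Y|Z)=\E H(\E[Y|Z])$. Let
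$$
\Rk(v)=\Rk(Y|v^TX),\qquad \Rk_k(v)=\inf_\pi\Rk(Y|\pi(v^TX)),\qquad \Rk_k^*=\inf_v\Rk_k(v),
$$
where $\pi$ ranges over partitions of the line into at most $k+1$ intervals, possibly degenerate, and $\pi(t)$ is the interval containing $t$.
\end{definition}

The main example is $H_{0/1}(\theta)=(1-|\theta|)/2$. Then $\Rk(v)$ is the Bayes error of the projection, and $\Rk_k^*$ is the optimal error of linear classifiers with $k$ thresholds. For classes with equal priors this is the averaged error considered in~\cite{Cz}. Shannon's entropy gives the maximization of mutual information.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] $\Rk(Y|Z,Z')\le\Rk(Y|Z)$, with equality if $Y$ and $Z'$ are independent given $Z$. In particular $\Rk(v)\le\Rk_k(v)$.
\item[(ii)] There is a function $\kappa$, depending only on $H$, with $\kappa(\eta)\to0$ as $\eta\to0$, such that changing the law of $(Y,Z)$ by at most $\eta$ in total variation changes $\Rk(Y|Z)$ by at most $\kappa(\eta)$.
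\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is Jensen's inequality. For (ii), put $\bar H(a,b)=(a+b)H(\frac{a-b}{a+b})$. Then $\Rk(Y|Z)=\int\bar H(f_+,f_-)$, where $f_\pm$ are the densities of $\Pr(Z\in\cdot\,,Y=\pm1)$ with respect to a dominating measure. Replacing $H$ by a polynomial $G$ with $\|G-H\|_\infty\le\varepsilon$ changes this integral by at most $\varepsilon$. The function $\bar G$ has bounded partial derivatives on the positive quadrant, so $\int\bar G(f_+,f_-)$ is Lipschitz in total variation.
\end{proof}

\begin{definition}[Selector]
A \emph{selector} is a possibly randomized rule which receives $k$ and $n$ independent samples from $P$ and returns a direction $\hat v$. An \emph{informed selector} also receives the distribution of $X$.
\end{definition}

An informed selector can simulate any amount of unlabeled data. Its best possible performance will be described by the following function.

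\begin{definition}[Moment envelope]
Probability measures $\mu_0,\mu_1$ on $[-1,1]$ are \emph{$r$-matched} if $\mu_0(\theta^j)=\mu_1(\theta^j)$ for $0\le j\le r$. For $\rho\ge0$ let
$$
\Psi_r(\rho)=\max\{\mu_0(H):\ \mu_0,\mu_1\text{ are $r$-matched},\ \mu_1(H)\le\rho\}.
$$
Let $E_r(H)$ be the uniform distance on $[-1,1]$ from $H$ to the polynomials of degree at most $r$.
\end{definition}

Part (ii) below is the known duality of~\cite{LNS,CL}, and part (iv) is essentially the computation of~\cite{CH}.

\begin{proposition}\label{prop:psi}
\begin{enumerate}
\item[(i)] $\Psi_r$ is continuous. For each $\varepsilon>0$ there is $\tau>0$ such that the following holds for all $\rho\in[0,1]$: if $|\mu_0(\theta^j)-\mu_1(\theta^j)|\le\tau$ for $j\le r$ and $\mu_1(H)\le\rho+\tau$, then $\mu_0(H)\le\Psi_r(\rho)+\varepsilon$.
\item[(ii)] $\max_{\rho\in[0,1]}(\Psi_r(\rho)-\rho)=2E_r(H)$.
\item[(iii)] $\Psi_0\equiv H(0)$, and $\Psi_{r+1}=\Psi_r$ for even $r$.
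\item[(iv)] For $H=H_{0/1}$ and $\rho\le1/2$ we have $\Psi_2(\rho)=2\rho(1-\rho)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By weak compactness the maximum exists and $\Psi_r$ is upper semicontinuous. It is also nondecreasing and concave on $[0,\infty)$, hence continuous. If the second claim failed for a sequence $\tau\to0$, a limit point of the triples $(\mu_0,\mu_1,\rho)$ would contradict the definition of $\Psi_r$.

(ii) The left side is the maximum of $\mu_0(H)-\mu_1(H)$ over $r$-matched pairs. Subtracting the best polynomial from $H$ bounds it by $2E_r(H)$. If $E_r(H)>0$, the Hahn--Banach and Riesz theorems give a signed measure $\xi$ of norm one which annihilates polynomials of degree at most $r$ and has $\xi(H)=E_r(H)$. The pair $2\xi^+,2\xi^-$ attains the bound.

(iii) The first claim is immediate. Symmetrizing both measures preserves their even moments and their integrals of $H$, and makes their odd moments zero.

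(iv) We have $H\le(1-\theta^2)/2=2H(1-H)$. So for every admissible pair $\mu_0(H)\le\mu_1(2H(1-H))\le2\rho(1-\rho)$, by Jensen's inequality. Equality holds when $\mu_1$ is uniform on $\pm(1-2\rho)$, and $\mu_0$ has mass $(1-2\rho)^2/2$ at each of $\pm1$ and the rest at $0$.
\end{proof}

We now define the objectives. Their parameters are an order $r\ge2$, a number of bins $K$, a bin size $s\ge r$ and a tolerance $\eta$. Put $m=Ks$ and $p=\min\{1,n/(2m)\}$. Mark each of $m$ positions independently with probability $p$. Fill the marked positions with labeled samples and the others with unlabeled ones. If more than $n$ positions are marked, return a fixed direction. Otherwise attach independent uniform variables $U_i\in[0,1]$ to the points, to break ties.

Given $v$, sort the $m$ points by $(v^TX_i,U_i)$ lexicographically, and cut the list into $K$ consecutive bins of $s$ points. We use the following quantities.
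\begin{itemize}
\item The \emph{rank cross information potential} is
$$
\ip^\times(v)=\frac1{K\binom s2p^2}\sum_{b=1}^KN_b^-N_b^+,
$$
where $N_b^\pm$ is the number of marked points with label $\pm1$ in bin $b$.
\item The \emph{potential of order $j$} is
$$
\ip_j(v)=\frac1{K\binom sjp^j}\sum_{b=1}^K\ \sum_{I}\ \prod_{i\in I}Y_i,
$$
where $I$ ranges over the sets of $j$ marked points in bin $b$.
\item The \emph{objective of order $r$} is
$$
\Phi_r(v)=\max\{\mu(H):\ |\mu(\theta^j)-\ip_j(v)|\le2\eta\text{ for }1\le j\le r\},
$$
the maximum being over probability measures on $[-1,1]$. It is $+\infty$ if no measure qualifies.
\end{itemize}
\emph{Rank MELC} returns a minimizer of $\ip^\times$. It is non-regularized MELC with the kernel estimates replaced by histograms of ranks. The \emph{selector of order $r$} returns a minimizer of $\Phi_r$. Both objectives take finitely many values, so minimizers exist.

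\section{Consistency with few labels}
We begin with the guarantee for these two selectors.

\begin{theorem}\label{th:upper}
For every entropy $H$, $r\ge2$ and $\varepsilon\in(0,1)$ there is an integer $C$ with the following property. If $k\ge\max\{2,d\ln k\}$ and
$$
n^r\ge Ck^{r-1}d\ln k,
$$
then the selector of order $r$, with suitable parameters and at most $Ck$ unlabeled points, satisfies for every $P$
$$
\E\,\Rk(\hat v)\le\E\,\Rk_{Ck}(\hat v)\le\Psi_r(\Rk_k^*)+\varepsilon .
$$
For $r=2$ the same holds for rank MELC.
\end{theorem}
\begin{proof}
Take $\tau\le\varepsilon/2$ from Proposition~\ref{prop:psi}(i), applied with $\varepsilon/2$. Set $\eta=\tau/4$ and $K=\lceil1/\eta\rceil k$. We will choose $s\ge r^2/\eta$ and then $C$, both depending only on $H,r,\varepsilon$.

For the analysis, give all $m$ points their labels. We obtain an i.i.d.\ sample $(X_i,U_i,Y_i)$, independent of the marks, with empirical distribution $P_m$. Let $\theta_b(v)$ be the mean of all $s$ labels in bin $b$, and let $\mu_v$ be the empirical distribution of $\theta_1(v),\dots,\theta_K(v)$. More than $n$ positions are marked with probability at most $2/n$, by Chebyshev's inequality. This is below $\eta$ for large $C$.

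The order induced by $v$ is determined by the signs of $\binom m2$ linear forms $v^T(X_i-X_{i'})$. An arrangement of $N$ hyperplanes in $\R^d$ has at most $(2N+1)^d$ faces, so there are at most $m^{2d}$ orders.

\emph{Step 1: $\mu_v(H)$ tracks the risk.} We use the counting argument for data-dependent partitions of~\cite{LN}. Consider all partitions of $\R^d\times[0,1]$ into at most $K$ intervals of the lexicographic order of $(v^Tx,u)$, for all $v$. Let $\mathcal A$ consist of all unions of sets of the form part${}\times\{y\}$ taken from one such partition. The number of traces of $\mathcal A$ on $m$ points is at most
$$
\mathcal S=m^{2d}\binom{m+K}{K}4^K .
$$
Since $d\ln k\le k$, we have $\ln(2\mathcal S)/m=O(\ln(s/\eta)/s)$. The Vapnik--Chervonenkis inequality gives $\E\sup_{\mathcal A}|P_m-P|\le2\sqrt{2\ln(2\mathcal S)/m}$. This supremum bounds the total variation between the empirical and the true law of $(Y,\text{part})$. By Lemma~\ref{lem:basic}(ii) we can therefore fix $s$ so that, with probability at least $1-\eta$, the empirical and true risks of all these partitions differ by at most $\eta$. Assume this event.

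The bins of $v$ are given by $K-1$ lexicographic cut points, and their empirical risk is $\mu_v(H)$. The first coordinates of the cut points divide the line into at most $2K-1$ points and open intervals. Let $Z$ be the part containing $v^TX$. The bin is a function of $(Z,U)$, and $U$ is independent of $(X,Y)$. So Lemma~\ref{lem:basic}(i) gives
\begin{equation}\label{eq:sound}
\Rk_{2K}(v)\le\mu_v(H)+\eta\qquad\text{for all }v.
\end{equation}
Next fix $v_*$ and a partition $\pi_*$ with at most $k$ thresholds whose risk is at most $\Rk_k^*+\eta$. Its empirical risk is at most $\Rk_k^*+2\eta$, and so is that of its common refinement with the bins of $v_*$. The thresholds split at most $k\le\eta K$ bins, and $0\le H\le1$. Hence
\begin{equation}\label{eq:complete}
\mu_{v_*}(H)\le\Rk_k^*+3\eta .
\end{equation}

\emph{Step 2: the potentials estimate the moments of $\mu_v$.} Condition on the full sample, so that only the marks are random. For a fixed order, each of $\ip_1,\dots,\ip_r,\ip^\times$ is an average of $K$ independent terms $W_b$, one per bin. They satisfy $|W_b|\le p^{-r}$ and $\E|W_b|\le1$, hence $\E W_b^2\le p^{-r}$. By Bernstein's inequality and a union bound, all potentials of all directions are within $\eta/2$ of their conditional means, except with probability
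$$
2(r+1)m^{2d}\exp(-Kp^r\eta^2/16).
$$
If $p<1$, then $Kp^r=n^r/((2s)^rK^{r-1})$, and this probability is below $\eta$ for large $C$. If $p=1$ there is no deviation at all.

The conditional mean of $\ip_j(v)$ is the expected product of $j$ labels drawn without replacement from a random bin. Drawing with replacement gives $\mu_v(\theta^j)$, and the difference is at most $j^2/s\le\eta$. The conditional mean of $\ip^\times$ equals that of $(1-\ip_2)/2$. Thus, for all $v$ and $j\le r$,
\begin{equation}\label{eq:moments}
|\ip_j(v)-\mu_v(\theta^j)|\le2\eta,\qquad
\Big|\ip^\times(v)-\frac{1-\mu_v(\theta^2)}2\Big|\le\eta .
\end{equation}

\emph{Step 3: comparison with $v_*$.} For the selector of order $r$, (\ref{eq:moments}) gives
$$
\mu_{\hat v}(H)\le\Phi_r(\hat v)\le\Phi_r(v_*)=\mu(H)
$$
for some $\mu$ whose first $r$ moments are within $4\eta=\tau$ of those of $\mu_{v_*}$. By (\ref{eq:complete}) and the choice of $\tau$,
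\begin{equation}\label{eq:final}
\mu_{\hat v}(H)\le\Psi_r(\Rk_k^*)+\varepsilon/2 .
\end{equation}
For rank MELC, (\ref{eq:moments}) gives $\mu_{\hat v}(\theta^2)\ge\mu_{v_*}(\theta^2)-\tau$. Symmetrize both measures. If the first has the larger second moment, contract it towards $0$ until the second moments agree. This does not decrease its integral of $H$, because $H$ is nonincreasing in $|\theta|$. The choice of $\tau$ again yields (\ref{eq:final}).

The exceptional events have total probability at most $3\eta$. Together with (\ref{eq:sound}) we get $\E\,\Rk_{2K}(\hat v)\le\Psi_r(\Rk_k^*)+\varepsilon/2+4\eta$, as required.
\end{proof}

By (\ref{eq:sound}) and (\ref{eq:moments}), with high probability $\Phi_r+\eta$ bounds the risk of every direction from above, so it is a surrogate in the sense of~\cite{Cz}. We now show that it cannot be improved.

The first lemma realizes any finite family of features by projections of the plane, in such a way that no direction reveals much more than one of the features.

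\begin{lemma}\label{lem:stripes}
Let $\phi_1,\dots,\phi_M:\Omega\to\Sigma$ be maps between finite sets, $M\ge2$, let $u_1,\dots,u_M\in\R^2$ be pairwise non-parallel unit vectors, and let $\eta>0$. There are an integer $L$, probability densities $f_\omega$ $(\omega\in\Omega)$ on the unit disc $D$, and a measurable map $j:\R^2\to\{1,\dots,M\}$ with the following properties.
\begin{enumerate}
\item[(a)] For each $i$ there is a function $g_i$ such that $g_i(\lfloor Lu_i^Tx\rfloor)=\phi_i(\omega)$ whenever $f_\omega(x)>0$.
\item[(b)] For each $w\in\R^2$, if $\phi_{j(w)}(\omega)=\phi_{j(w)}(\omega')$, then the laws of $w^Tx$ under $f_\omega$ and $f_{\omega'}$ are within $\eta$ in total variation.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $j(w)$ be the first index minimizing the angle between the lines $\R w$ and $\R u_j$, and let $j(0)=1$. It suffices to treat unit vectors $w$. There is $\gamma>0$ such that $\R w$ makes an angle of at least $\gamma$ with $\R u_i$ for all $i\ne j(w)$. Implied constants below do not depend on $L$ or $w$.

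Choose all values $g_i(\ell)$, $-L\le\ell\le L$, independently and uniformly in $\Sigma$. On $D$ define
$$
G_{i,\omega}(x)=|\Sigma|\,\one\{g_i(\lfloor Lu_i^Tx\rfloor)=\phi_i(\omega)\},\qquad
F_\omega=\frac1\pi\prod_{i=1}^MG_{i,\omega},
$$
and extend both by zero. For a function $F$, let $(w^TF)(t)$ be its integral over the line $w^Tx=t$. Put
$$
\Delta_{\omega,j}(w)=\big\|w^T(F_\omega-G_{j,\omega}/\pi)\big\|_{L^1(\R)}.
$$

Fix $\omega$, $w$ and $j=j(w)$. Given $g_j$, the variable $(w^TF_\omega)(t)$ has mean $(w^TG_{j,\omega})(t)/\pi$ and depends on $O(L)$ independent values $g_i(\ell)$, $i\ne j$. Each of them affects only one stripe, which meets the line in a segment of length at most $1/(L\sin\gamma)$. By the Efron--Stein inequality the conditional variance is $O(1/L)$. Integrating over $|t|\le1$ gives $\E\Delta_{\omega,j}(w)=O(L^{-1/2})$.

Changing any one value $g_i(\ell)$, now including $i=j$, changes our functions on a set of area $O(1/L)$. It therefore changes $\Delta_{\omega,j}(w)$ by $O(1/L)$. McDiarmid's inequality gives, for large $L$ and some $c>0$,
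$$
\Pr\big(\Delta_{\omega,j}(w)>L^{-1/4}\big)\le e^{-c\sqrt L}.
$$

The function $F_\omega-G_{j,\omega}/\pi$ is bounded and is constant on the regions into which $O(L)$ lines cut $D$. A rotation by an angle $t$ changes it only within distance $t$ of those lines. Hence $\Delta_{\omega,j}$ is $O(L)$-Lipschitz on the circle. Take a union bound over all $\omega$ and over an $L^{-2}$-net, of size $O(L^2)$, in each set $\{w:j(w)=j\}$. With probability tending to one, $\Delta_{\omega,j(w)}(w)\le2L^{-1/4}$ for all $\omega$ and all unit $w$.

Finally, $\int F_\omega$ has mean $1$ and, by Efron--Stein, variance $O(1/L)$. Set $f_\omega=F_\omega/\int F_\omega$, so that $\|f_\omega-F_\omega\|_1\to0$ in probability. Property (a) holds by construction. Since $G_{j,\omega}$ depends on $\omega$ only through $\phi_j(\omega)$, property (b) holds for some outcome when $L$ is large.
\end{proof}

We will apply the lemma to a label which is a product of $M$ signs, with the $j$-th feature revealing all of them except the $j$-th. The signs come from the following objects.

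\begin{definition}[Factor]
A \emph{factor} on a finite set $S$ is an array $a(\sigma,y)=q(\sigma)\one\{y=z(\sigma)\}$, $\sigma\in S$, $y=\pm1$, with weights $q(\sigma)\ge0$ and signs $z(\sigma)=\pm1$. Put
$$
|a|=\sum_\sigma q(\sigma),\qquad h(a)=|a|\,H\Big(\frac1{|a|}\sum_\sigma q(\sigma)z(\sigma)\Big),
$$
with $h(0)=0$. Random factors $a^0,a^1$ are \emph{$r$-matched} if $\E|a^0|=\E|a^1|=1$ and every polynomial of degree at most $r$ in the entries has the same expectation for both.
\end{definition}

\begin{lemma}\label{lem:product}
Let $r\ge1$ and $\varepsilon>0$. Let $a^0,a^1$ be $r$-matched random factors on $S$ with $|a^i|\le\Lambda$, and put $h_i=\E h(a^i)$. There is $C=C(H,r,\varepsilon,|S|,\Lambda)$ such that if
\begin{equation}\label{eq:few}
d\ge2,\qquad k\ge Cd,\qquad n^{r+1}\le k^rd/C,
\end{equation}
then for every selector there is $P$ with
$$
\Rk_k^*\le h_1+\varepsilon,\qquad \E\,\Rk(\hat v)\ge h_0-\varepsilon .
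$$
If $a^0$ and $a^1$ have the same non-random weights, this holds also for informed selectors.
\end{lemma}
\begin{proof}
Fix a large $M$ and a small $\eta\le1/4$, to be specified at the end in terms of $\varepsilon$ and $H$. Let $\Omega=S^M$, and let $\phi_j$ delete the $j$-th coordinate. Apply Lemma~\ref{lem:stripes} with vectors $u_j$ whose first coordinates are at least $1/2$. Put
$$
\Gamma=\Lambda^M,\qquad B=\lfloor d/2\rfloor,\qquad T=\Big\lfloor\frac k{(2L+1)B}\Big\rfloor,\qquad N=BT .
$$
Then $B\ge d/3$. For large $C$, the number $T$ is as large as we wish and $N\ge k/(4L+2)$.

\emph{The distribution.} Divide the \emph{cells} $c=1,\dots,N$ into $B$ \emph{blocks} of $T$ cells, and write $b(c)$ for the block of $c$. Draw $J_1,\dots,J_B$ independently and uniformly from $\{1,\dots,M\}$. Given these, draw independent factors $a_{c,j}$, distributed as $a^1$ if $j=J_{b(c)}$ and as $a^0$ otherwise. Call all these choices the \emph{parameter}, and put
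$$
\lambda_c(\omega,y)=\sum_{y_1\cdots y_M=y}\ \prod_{j=1}^Ma_{c,j}(\omega_j,y_j),\qquad
W=\frac1N\sum_c\prod_j|a_{c,j}| .
$$
When $W>0$, define $P$ as follows. Draw $(c,\omega,Y)$ with probability $\lambda_c(\omega,Y)/(NW)$, and then draw $x$ from $f_\omega$. The point $X$ equals $x+(10^c,0)$ in the coordinates $2b(c)-1,2b(c)$, and is zero elsewhere. Note that $Y$ is the product of the signs $z_{c,j}(\omega_j)$. If the weights are common and non-random, the law of $X$ does not depend on the parameter. The last assertion of the lemma will follow from this.

\emph{The risks.} Let
$$
A_{b,j}=\frac1T\sum_{c:\,b(c)=b}h(a_{c,j})\prod_{i\ne j}|a_{c,i}| .
$$
Given $c$ and $\phi_j(\omega)$, all signs except the $j$-th are known. Since $H$ is even, for any indices $j_1,\dots,j_B$ we have
\begin{equation}\label{eq:feature}
\Rk\big(Y\,|\,c,\phi_{j_{b(c)}}(\omega)\big)=\frac1{WB}\sum_bA_{b,j_b}.
\end{equation}
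Given $J_1,\dots,J_B$, the mean $\bar A_{b,j}$ of $A_{b,j}$ is $h_1$ if $j=J_b$ and $h_0$ otherwise, and the mean of $W$ is $1$. All their variances are at most $\Gamma^2/T$. So for large $T$ the event
$$
\mathcal G=\Big\{|W-1|\le\eta,\quad \frac1B\sum_{b,j}|A_{b,j}-\bar A_{b,j}|\le\eta\Big\}
$$
has probability at least $1/2$, by Markov's inequality.

Consider the vector $(u_{J_1},\dots,u_{J_B})$, padded with a zero if $d$ is odd. It projects cell $c$ into $[10^c/2-1,10^c+1]$, and these ranges are disjoint. By Lemma~\ref{lem:stripes}(a), a partition of the line into $(2L+1)N\le k$ intervals determines $c$ and $\phi_{J_{b(c)}}(\omega)$. So on $\mathcal G$, by (\ref{eq:feature}),
\begin{equation}\label{eq:good}
\Rk_k^*\le\frac{h_1+\eta}{1-\eta}.
\end{equation}

For an arbitrary $v$ put $j_b(v)=j(v_{2b-1},v_{2b})$ and $Z=(c,\phi_{j_{b(c)}(v)}(\omega))$. Then $\Rk(v)\ge\Rk(Y|Z,v^TX)$. Suppose that $x$ is drawn from $f_{\omega'}$ instead of $f_\omega$, where $\omega'$ is a fixed representative of the value of $Z$. By Lemma~\ref{lem:stripes}(b), this changes the law of $(Y,Z,v^TX)$ by at most $\eta$. It also makes $v^TX$ independent of $Y$ given $Z$. Let $F(v)$ be the fraction of blocks with $j_b(v)=J_b$. Lemma~\ref{lem:basic} and (\ref{eq:feature}) show that on $\mathcal G$
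\begin{equation}\label{eq:bad}
\Rk(v)\ge\frac{h_0(1-F(v))-\eta}{1+\eta}-\kappa(\eta)\qquad\text{for all }v.
\end{equation}

\emph{The indices $J_b$ are hidden.} Suppose first that we observe a Poisson process of triples $(c,\omega,y)$ with intensity $n\lambda_c(\omega,y)/(\eta N)$. In cell $c$ it can be generated from a Poisson number of trials with mean $\Gamma n/(\eta N)$. Each trial yields $(\omega,y)$ with probability $\lambda_c(\omega,y)/\Gamma$, and yields nothing with the remaining probability.

If there are at most $r$ trials, the probability of any sequence of outcomes is a polynomial of degree at most $r$ in each of $a_{c,1},\dots,a_{c,M}$. These factors are independent given $J_{b(c)}$, and $a^0,a^1$ are $r$-matched. So the expectation of this probability does not depend on $J_{b(c)}$. The cells of block $b$ are independent given $J_b$, and the other blocks are independent of block $b$ and of $J_b$. Therefore the laws of the whole process under any two values of $J_b$ are at total variation distance at most
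$$
T\Big(\frac{\Gamma n}{\eta N}\Big)^{r+1}=\Big(\frac\Gamma\eta\Big)^{r+1}\frac{n^{r+1}}{BN^r}
\le\Big(\frac\Gamma\eta\Big)^{r+1}\frac{3(4L+2)^r}C\le\eta
$$
for large $C$. Any guess of $J_b$ is thus correct with probability at most $1/M+\eta$.

Now take a selector. If the process has at least $n$ points, choose $n$ of them at random, generate the corresponding points $X$, run the selector and guess $j_b(\hat v)$. Otherwise guess arbitrarily. Given the parameter and the number of points, the selector receives an i.i.d.\ sample from $P$. On $\mathcal G$ the number of points is Poisson with mean at least $3n/(4\eta)\ge3n$. By Chebyshev's inequality it is below $n$ with probability at most $3\eta$. Hence, for the selector run on $n$ i.i.d.\ samples,
$$
\E[F(\hat v)\one_{\mathcal G}]\le1/M+4\eta .
$$
So some parameter in $\mathcal G$ has $\E F(\hat v)\le2/M+8\eta$. Since $h_0,h_1\le1$, inequalities (\ref{eq:good}) and (\ref{eq:bad}) prove the lemma when $1/M$ and $\eta$ are small enough in terms of $\varepsilon$ and $H$.
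\end{proof}

\begin{theorem}\label{th:lower}
For every entropy $H$, $r\ge1$ and $\varepsilon>0$ there is $C$ such that the following holds under (\ref{eq:few}). For every $\rho\in[0,1]$ and every informed selector there is $P$ with
$$
\Rk_k^*\le\rho+\varepsilon,\qquad\E\,\Rk(\hat v)\ge\Psi_r(\rho)-\varepsilon .
$$
\end{theorem}
\begin{proof}
Let $\mu_0,\mu_1$ attain $\Psi_r(\rho)$. Take $S=\{1,\dots,s\}$ with all weights equal to $1/s$. To generate $a^i$, draw $\theta$ from $\mu_i$ and then $s$ independent signs with mean $\theta$. The conditional expectation of a polynomial of degree at most $r$ in the entries is a polynomial of degree at most $r$ in $\theta$. So the factors are $r$-matched. Given $\theta$, the average of the signs has variance at most $1/s$, and $H$ is uniformly continuous. Hence $|h_i-\mu_i(H)|\le\varepsilon/2$ for some $s=s(H,\varepsilon)$. Apply Lemma~\ref{lem:product} with $\varepsilon/2$.
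\end{proof}

The two bounds meet, which gives our main result.

\begin{theorem}\label{th:main}
Let $H$ be an entropy. Let $k\to\infty$ with $d\ge2$, $\ln n/\ln k\to\alpha$ and $\ln d/\ln k\to\delta$, where $\alpha,\delta\in[0,1)$. Suppose that
$$
r<\frac{1-\delta}{1-\alpha}<r+2
$$
for an even integer $r\ge0$. Then, with infima over informed selectors,
\begin{align*}
\inf_{\hat v}\ \sup_{P:\,\Rk_k^*\le\rho}\E\,\Rk(\hat v)&\longrightarrow\Psi_r(\rho)\qquad\text{for every }\rho\in(0,1],\\
\inf_{\hat v}\ \sup_P\big(\E\,\Rk(\hat v)-\Rk_k^*\big)&\longrightarrow2E_r(H).
\end{align*}
For $r\ge2$ the selector of order $r$ attains all these limits at once, to any fixed accuracy, with $O(k)$ unlabeled points. For $r=2$ so does rank MELC.
\end{theorem}
\begin{proof}
The assumptions give $k/(d\ln k)\to\infty$ and
$$
\frac{n^r}{k^{r-1}d\ln k}\to\infty,\qquad\frac{n^{r+2}}{k^{r+1}d}\to0 .
$$
For $r\ge2$, Theorem~\ref{th:upper} eventually applies with any $\varepsilon$. For $r=0$ every direction has risk at most $H(0)=\Psi_0$. Theorem~\ref{th:lower} eventually applies with $r+1$ in place of $r$, and $\Psi_{r+1}=\Psi_r$. Using it at $\rho-\varepsilon$ gives the first limit, by continuity of $\Psi_r$. Using it at a maximizer of $\Psi_r(\rho)-\rho$ gives the second, by Proposition~\ref{prop:psi}(ii).
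\end{proof}

For the classification error $2E_r(H_{0/1})=E_r(|\theta|)$, which is the formula in the introduction. The theorem also says which entropies can be optimized consistently in these regimes: exactly the polynomials of degree at most $r$. On the step $r=2$ only the multiples of the quadratic entropy $1-\theta^2$ qualify. Neither the classification error nor Shannon's entropy qualifies on any step.

\section{Unknown and Gaussian marginals}
We complete the picture by varying what is known about $X$. The first result shows that the exponent of the $O(k)$ unlabeled points cannot be lowered. If the total number of points is $k^\alpha$ with $\alpha<1$, nothing can be guaranteed, even when all of them are labeled and the classes are almost separable.

\begin{theorem}\label{th:unlabeled}
Let $k\to\infty$ with $d\ge2$ and $n,d\le k^\alpha$ for a fixed $\alpha<1$. For every $\varepsilon>0$, all large $k$ and every selector which is not informed, there is $P$ with $\Rk_k^*\le\varepsilon$ and $\E\,\Rk(\hat v)\ge H(0)-\varepsilon$.
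\end{theorem}
\begin{proof}
Choose $r\ge1$ with $(r+1)\alpha<r$, so that (\ref{eq:few}) eventually holds for any $C$. We use factors on $S=\{-1,+1\}$ with $z(\sigma)=\sigma$ and random weights $(q_-,q_+)$. Let $\nu_0$ be the point mass at $(\frac12,\frac12)$, and let $\nu_1$ be uniform on $\{(1,0),(0,1)\}$. Their moments of degree at most one agree, and the means of $h$ under them are $H(0)$ and $0$.

For $t\ge1$ there is a unique signed measure $\xi$ on the grid $\{0,t,\dots,rt\}^2$ with
$$
\xi(q_-^iq_+^j)=(\nu_1-\nu_0)(q_-^iq_+^j),\qquad0\le i,j\le r .
$$
Indeed, after equation $(i,j)$ is divided by $t^{i+j}$, the matrix of the system is the tensor square of a fixed Vandermonde matrix. The right side vanishes for $i+j\le1$, so it is then $O(t^{-2})$. Hence $\xi$ has norm $O(t^{-2})$, and $|\xi|(q_-+q_+)=O(1/t)$.

The positive measures $\nu_0+\xi^+$ and $\nu_1+\xi^-$ have equal moments of degree at most $r$. Normalize them to probability measures, and rescale the weights by a common factor $1+O(1/t)$ so that $\E(q_-+q_+)=1$. We obtain bounded $r$-matched factors with $h_0\ge H(0)-O(1/t)$ and $h_1=O(1/t)$. Fix a large $t$ and apply Lemma~\ref{lem:product}.
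\end{proof}

The marginal in Theorem~\ref{th:lower} is built for the purpose. We now show that the square root threshold, and the steps up to a factor of four, are present already for $X\sim\mathcal N(0,I_d)$. Divide the line into $k$ intervals of equal standard Gaussian measure. A \emph{random step function} takes independent symmetric values in $[-1,1]$ on these intervals.

\begin{lemma}\label{lem:rough}
Let $X\sim\mathcal N(0,I_d)$. With probability at least $1-2k^{-1/8}$, a random step function $g$ satisfies
$$
\E\big|\E[g(u^TX)\,|\,v^TX]\big|\le k^{-1/16}
$$
for all directions $u,v$ with $(u^Tv)^2\le1-k^{-1/2}$.
\end{lemma}
\begin{proof}
The second moment of the conditional expectation is $\sum_j\hat g_j^2(u^Tv)^{2j}$, where $\hat g_j$ are the Hermite coefficients of $g$. So it suffices to bound it by $k^{-1/8}$ when $(u^Tv)^2=1-k^{-1/2}$. It equals $\E g(Z_1)g(Z_2)$, where $Z_1,Z_2$ are conditionally independent copies of $u^TX$ given $v^TX$. Its mean over $g$ is at most the probability that $Z_1$ and $Z_2$ share an interval.

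We have $\Pr(|Z_2|>\sqrt{\ln k})\le k^{-1/2}$. Each interval meets $[-\sqrt{\ln k},\sqrt{\ln k}]$ in a set of length at most $\sqrt{2\pi/k}$, and the conditional density of $Z_2$ is at most $k^{1/4}/\sqrt{2\pi}$. The probability is therefore at most $2k^{-1/4}$, and Markov's inequality completes the proof.
\end{proof}

\begin{theorem}\label{th:gauss}
Let $H=H_{0/1}$, $r\ge1$ and $\varepsilon>0$. There is $C$ such that the following holds for $d\ge2$, $k\ge C$ and every informed selector.
\begin{enumerate}
\item[(i)] If $n^2\le kd\ln k/C$, then some $P$ with marginal $\mathcal N(0,I_d)$ has $\Rk_k^*=0$ and $\E\,\Rk(\hat v)\ge\frac12-\varepsilon$.
\item[(ii)] If $n^{r+1}\le k^r/C$, then some $P$ with marginal $\mathcal N(0,I_d)$ has $\E\,\Rk(\hat v)-\Rk_k^*\ge\frac12E_r(H)-\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Below, $o(1)$ refers to $C\to\infty$.

(i) Let $V$ be a uniform direction, let $g$ be a random step function with values $\pm1$, and let $Y=g(V^TX)$. Given $V$ and the $n$ points, the labels are uniform on $2^\ell$ patterns, where $\ell$ is the number of occupied intervals. Compare the law of $V$ and the sample with the law under which the labels are independent fair signs. The Kullback--Leibler divergence is $\E(n-\ell)\ln2\le n^2/k$, because $n-\ell$ is at most the number of pairs sharing an interval.

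Under the second law $1-(V^T\hat v)^2$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ distribution, whose distribution function is at most $x^{(d-1)/2}$. So the event $(V^T\hat v)^2>1-k^{-1/2}$ has probability at most $k^{-(d-1)/4}$. By the data processing inequality, its probability under the first law is at most
$$
\frac{4(n^2/k+\ln2)}{(d-1)\ln k}=o(1).
$$
By Lemma~\ref{lem:rough}, $\Rk(\hat v)\ge\frac12-o(1)$ with probability $1-o(1)$. Averaging over $(V,g)$ gives the claim.

(ii) By Proposition~\ref{prop:psi}(ii) and symmetrization, there are symmetric $r$-matched $\mu_0,\mu_1$ with $\mu_1(|\theta|)-\mu_0(|\theta|)=4E_r(H)$. Draw $J$ uniformly from $\{1,2\}$. Given $J$, let $g_1,g_2$ be independent random step functions, with values drawn from $\mu_1$ for $g_J$ and from $\mu_0$ for the other. Set $\E[Y|X=x]=(g_1(x_1)+g_2(x_2))/2$.

Let $j(v)\in\{1,2\}$ be the index of the larger of $|v_1|,|v_2|$. The square of the other coordinate is at most $1/2$. By Lemma~\ref{lem:rough} and the law of large numbers, with probability $1-o(1)$ we have $\Rk_k^*\le\frac12-\frac14\mu_1(|\theta|)+o(1)$ and, for all $v$,
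$$
\Rk(v)\ge\tfrac12-\tfrac14\mu_1(|\theta|)+E_r(H)\one\{j(v)\ne J\}-o(1).
$$
Except with probability $2n^{r+1}/k^r=o(1)$, no interval contains more than $r$ sample points in either of the first two coordinates. Given such points, the probability of any labeling has degree at most $r$ in each value of $g_1$ and $g_2$. Its expectation therefore does not depend on $J$. Thus $\Pr(j(\hat v)\ne J)\ge\frac12-o(1)$, and the claim follows by averaging.
\end{proof}

Since $\Psi_2(0)=0$, Theorems~\ref{th:upper} and~\ref{th:gauss}(i) settle the separable case up to constants. For large $k\ge d\ln k$ and fixed $\varepsilon\in(0,\frac12)$, the number of labels that an informed selector needs to reach error $\varepsilon$ is $\Theta(\sqrt{kd\ln k})$, and rank MELC attains it. In the same example a new point falls into an unoccupied interval with probability at least $1-n/k$. So every trained classifier has mean error at least $(1-n/k)/2$, even if it is told $V$.

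\section{Conclusions}
We have found the limiting minimax risk of selecting a multithreshold projection from polynomially fewer labels than thresholds. It falls in steps, whose heights are errors of polynomial approximation and whose positions are the sample sizes $k^{1-1/r}d^{1/r}$ for even $r$. This gives a statistical reason for the quadratic objective of MELC. Computed on ranks, it works at the smallest order of sample size at which anything works. It then stays optimal, for every entropy and noise level, until potentials of order four can be estimated.

The lower bounds cover all methods, including MELC in its original form. The upper bounds concern the rank objectives, allow a constant factor more thresholds than the benchmark, and assume global minimization, for which we claim no efficient algorithm in high dimension. For $r\ge4$ our bounds locate each step only up to a factor of order $(\ln k)^{1/r}$, and the behavior inside that window remains open.

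\end{document}
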